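# Probabilistic Analysis of a Resampling Heuristic for the k-Satisfiability Problem: Explicit Bounds for Every k ≥ 4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized polynomial time algorithm for k-Satisfiability is analyzed on instances of $n$ uniformly random clauses over $r$ variables. The algorithm reads clauses one at a time, redraws the values of the variables near each new clause, and occasionally discards a clause. A second phase repairs the few clauses left false. For every fixed $k\ge4$ it finds a solution with probability approaching one when $\lim n/r<\rho_k$, where $\rho_k$ is the minimum of an explicit function of one variable. Numerically, $\rho_4>7.02$, $\rho_5>15.3$ and $\rho_{10}>410$, against 5.6, 9.77 and 191 for the generalized Unit-Clause heuristic. For all $k\ge4$ we have $\rho_k>\frac{2^k}{k}(\ln k+\ln\ln k)$. Bounds of this order were known only for sufficiently large $k$. The gain is for specified values of $k$; the best known bound as $k\to\infty$ is not improved.

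## 1. Introduction

An instance of the k-Satisfiability problem (k-SAT) consists of $n$ clauses, each a disjunction of $k$ literals over $r$ Boolean variables. We ask how large $n/r$ may be, for a given value of $k$, if a polynomial time algorithm is to find solutions to random instances. Instances come from the uniform model $M(n,r,k)$ of the next section, with $k$ fixed and $r\to\infty$.

In [4] Chao and Franco showed that, for $4\le k\le40$, their generalization $GUC$ of the Unit-Clause heuristic succeeds with probability bounded away from zero when
$$\lim\frac nr<\frac{3.09\cdot2^{k-2}}{k+1}\Big(\frac{k-1}{k-2}\Big)^{k-2}.\tag{1}$$
They obtained probability approaching 1 below a bound about 0.6 times as large. In [5] and [8] related heuristics were shown to succeed with probability approaching 1 for all $k\ge3$, the latter up to about $1.817\cdot2^k/k$ for large $k$. For $k=3$ the ratio 3.52 is reached in [13]. In [6] Coja-Oghlan reached $(1-o_k(1))2^k\ln k/k$. Most recently, in [9] and [17], solutions were sampled up to the reconstruction threshold, which by [16] is $\frac{2^k}{k}(\ln k+\ln\ln k+\gamma_*+o_k(1))$ with $\gamma_*\approx0.871$.

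The theorems of [6], [9] and [17] concern sufficiently large $k$ and name no value of $k$ to which they apply. To our knowledge, the best bounds for any specified $k\ge4$ are still those of Unit-Clause type. The figures listed in [2] for $k=4,5,7,10$ are 5.54, 9.63, 33.23 and 172.65.

Here it is shown that, for every fixed $k\ge4$, a randomized polynomial time algorithm finds a solution with probability approaching 1 when $\lim n/r<\rho_k$, the number defined in (2) below. For $k=4,5,7,10$ this gives 7.02, 15.3, 59.9 and 410. The number $\rho_k$ exceeds (1) throughout $4\le k\le40$, by a factor of about 1.25 at $k=4$ and 2.9 at $k=40$. It exceeds $\frac{2^k}{k}(\ln k+\ln\ln k)$ for all $k\ge4$, and $\frac{2^k}{k}(\ln k+\ln\ln k+\frac12)$ for all $k\ge6$. Since $\frac12<\gamma_*$, the bound of [9] and [17] is better than the last one once $k$ is large enough. Nothing new is obtained for $k=3$.

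Several ingredients come from earlier work. The balanced clause weights are those of Achlioptas and Peres [2], and comparison with a planted model follows [1]. Adding constraints one at a time, with local updates, is used for sampling in [7], [9], [10] and [17]. The comparison with an erasure channel is taken from [11] and [12]. The repair phase combines forcing trees [15] with a matching, as in [6] and in the repair procedure of [16]. The device that lets us dispense with large $k$ is the random discarding of clauses, together with an entropy balance for it; we have not seen it elsewhere. Apart from textbook facts, everything needed is proved below.

## 2. k-Satisfiability and The Probabilistic Model

Let $V$ be a set of $r$ variables. An assignment $\sigma$ gives each variable $v$ a value $\sigma(v)\in\{1,-1\}$, with 1 meaning *true*, and $\sigma(\bar v)=-\sigma(v)$. Under $M(n,r,k)$ an instance $I$ consists of $n$ independent clauses, each uniform among the clauses on $k$ distinct variables.

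In probability estimates we let each clause be a sequence of $k$ independent uniform literals. Conditioning on the event that no clause repeats a variable gives $M(n,r,k)$. For $n=O(r)$ this event has probability bounded away from zero. Hence whatever holds with probability approaching 1 in the first model also does so in $M(n,r,k)$.

A collection of clauses is identified with its bipartite incidence graph, which has one edge for each occurrence of a variable. The distance between two variables is the least number of clauses on a path joining them. A variable *supports* a clause if the clause has exactly one true literal and that literal belongs to the variable.

Let $q$ be the positive root of $q+q^2+\dots+q^{k-1}=1$, and put $\lambda=q^k=2q-1$. For $k\ge4$ we have $1/2<q<0.55$ and $\lambda<0.1$. Define
$$h_j=\frac{2}{1+q+\dots+q^j}-1,\qquad H(x)=\sum_{j=0}^{k-1}\binom{k-1}{j}(1-x)^jx^{k-1-j}h_j,$$
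$$\rho_k=\frac1{k\lambda}\,\inf_{0<x<1}\frac{-\ln(1-x)}{H(x)}.\tag{2}$$
Then $1=h_0>h_1>\dots>h_{k-1}=0$ and $h_{k-2}=\lambda$. So $H$ is increasing, $H(x)\ge x^{k-1}$, $H(0)=0$ and $H'(0)=(k-1)\lambda$.

Let $\pi_0$ be the law of $k$ independent signs $s=(s_1,\dots,s_k)$, each equal to $-1$ with probability $q$, conditioned on not all being $-1$. The choice of $q$ makes each $s_i$ uniform. Given $s_2=1$, the mean of $s_1$ is $-\lambda$, so $E\{s_1s_2\}=-\lambda$.

For a parameter $0<\omega<1$, let $\pi$ be the mixture of $\pi_0$ and the uniform law with weights $1-\omega$ and $\omega$. Put $\psi=2^k\pi$ and $\lambda'=(1-\omega)\lambda$. Extended multilinearly to $[-1,1]^k$, the function $\psi$ lies between $\omega$ and $2^k$, and
$$\psi(y)=1-\lambda'\sum_{i<j}y_iy_j+\text{terms of degree at least 3}.\tag{3}$$
For a clause $c=(l_1,\dots,l_k)$ write $\psi(c,\sigma)=\psi(\sigma(l_1),\dots,\sigma(l_k))$. For a multiset $G$ of clauses let $\mu_G$ be the law on assignments proportional to $\prod_{c\in G}\psi(c,\sigma)$.

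A *state* is a pair $S=(\sigma,G)$. Let $\pi_\sigma(c)=\psi(c,\sigma)/(2r)^k$. A clause drawn from $\pi_\sigma$ has independent uniform variables, and the values of its literals are independent of these variables and have law $\pi$. The *planted* law $P_g$ on states takes $\sigma$ uniform and then $g$ independent clauses from $\pi_\sigma$. Under $P_g$ the law of $\sigma$ given $G$ is $\mu_G$.

## 3. The Algorithms *RESAMPLE* and *REPAIR*

The two algorithms are run one after the other. They use constants $\omega$ and $T$, which are fixed in the proof of Theorem 3, and the radius $R=\lceil\ln\ln r\rceil$.

*RESAMPLE*$(I)$:

> Choose $\sigma$ uniformly and let $G$ be empty
>
> Repeat $n$ times, doing a removal with probability $\omega$ and an insertion otherwise
>
> > *Removal:* delete a uniformly chosen clause of $G$, if there is one
> >
> > *Insertion:* let $c$ be the next unread clause of $I$, and let $N$ be the set of variables at distance less than $R$ in $G$ from a variable of $c$. Add $c$ to $G$. If the clauses of $G$ that meet $N$ form a forest, redraw $\sigma$ on $N$ from $\mu_G$ conditioned on the values outside $N$
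>
> Return $(\sigma,G)$

The second algorithm needs some terms. Let $U_0=V$, and let $U_{i+1}$ be the set of variables that support a clause of $G$ whose other variables all lie in $U_i$. The *level* of $v$ is the least $i$ with $v\notin U_i$. If $v$ has finite level, each clause of $G$ that it supports contains a variable of smaller level.

Given $X\subseteq V$, a clause is *inside* $X$ if all its variables are in $X$. A set $W$ of at most $L=2T+1$ clauses of $I$, none inside $X$, is *short* if it contains fewer than $(k-1)|W|$ variables outside $X$. The *substitute* of a supported clause is its variable of least level among those that are outside $X$ and are not the supporter. Ties are broken by index.

*REPAIR*$(I,\sigma,G)$:

> Let $X$ consist of $U_T$ and the variables of all clauses of $I$ that are missing from $G$ or false under $\sigma$
>
> While there is a short set, add its variables to $X$
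>
> Let $Y$ be the smallest set containing the substitute of every clause that is not inside $X$ and is supported by a variable of $X\cup Y$
>
> Reverse the values of the variables in $Y$
>
> If the clauses inside $X$ can be matched to distinct variables of their own, set each matched variable so as to satisfy its clause
>
> If $\sigma$ satisfies $I$ Then Output($\sigma$) Else Output("no solution found")

Suppose $n=O(r)$. We give up at once if some variable occurs more than $\ln r$ times; this has probability $o(1)$ and is ignored in the analysis. Otherwise a ball of radius $O(R)$ has $r^{o(1)}$ variables, and each redraw takes time $r^{o(1)}$ by dynamic programming on the forest. A minimal short set is connected. There are $r^{1+o(1)}$ connected sets of at most $L$ clauses, and each must be re-examined only when one of its variables enters $X$. With the Hopcroft-Karp matching algorithm, the total is $O(r^{3/2})$ arithmetic operations and random draws. Working with $O(\ln r)$ bits changes the success probability by $o(1)$.

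## 4. Analysis of *RESAMPLE* and *REPAIR*

Throughout, $k\ge4$ and $0<\alpha<\rho_k$ are fixed and $n\le\alpha r$. Put $D=\alpha k\lambda$. From (2), letting $x\to0$ for the second inequality,
$$D\,H(x)<-\ln(1-x)\quad(0<x<1),\qquad\theta:=\alpha k(k-1)\lambda^2<1.\tag{4}$$
Constants may depend on $k$, $\alpha$ and $\omega$.

The plan is to follow the relative entropy of the state of *RESAMPLE* with respect to the planted law. Entropy flows in at insertions and out at removals. Both flows are governed by the *bias*, the amount by which distant values predict the value of a variable. Because the weights are balanced, the inflow is at most quadratic in the bias. The outflow is at least linear in it, because a bias that persists at all distances makes a clause of $G$ predictable from the rest of the state. In the planted model the bias is small, so the outflow prevails even when $\omega$ is tiny. The final state therefore looks planted, and this is what *REPAIR* requires.

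For a state $(\sigma,G)$, let $m_\ell(v)$ be the mean value of $v$ under $\mu_G$, conditioned on agreement with $\sigma$ at all variables at distance at least $\ell$ from $v$. Put $m_\ell(\bar v)=-m_\ell(v)$. The bias at distance $\ell$ is
$$\beta_\ell=\frac1r\sum_vm_\ell(v)^2 .$$

We first bound the bias in the planted model.

**Lemma 1:** Let $s$ have law $\pi$, and show each of $s_2,\dots,s_k$ independently with probability $x$. The conditional mean of $s_1$ has second moment at most $\lambda H(x)$.

**Proof:** Consider $\pi_0$, and suppose $j$ of the $k-1$ values are hidden. If some value shown is 1, the conditional mean of $s_1$ is $1-2q=-\lambda$. Otherwise $s_1=1$ with probability $(1-q)/(1-q^{j+1})$, so the conditional mean is $h_j$. A random variable with mean zero and values $-\lambda$ and $h_j$ has second moment $\lambda h_j$. Averaging over $j$ gives $\lambda H(x)$.

For $\pi$, show also which component of the mixture was used. This cannot decrease the second moment, and the uniform component contributes zero. ∎

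An observation $O$ of a uniform sign $s$ is *symmetric* if an involution of its range exchanges its two conditional laws. Its *strength* is $E\{E\{s|O\}^2\}$. The *erasure* observation of strength $x$ shows $s$ with probability $x$ and otherwise shows nothing. The next lemma is the comparison used in [11] and [12].

**Lemma 2:** Let $O$ be a symmetric observation of $s$. Let $s'$ be bounded, and let $O$ be independent of $(s',O')$ given $s$. Then $E\{E\{s'|O,O'\}^2\}$ does not decrease when $O$ is replaced by the erasure observation of the same strength.

**Proof:** The statistic $m=E\{s|O\}$ is sufficient. By symmetry $t=|m|$ is independent of $s$, and given $t$ and $s$ the sign of $m$ has mean $ts$.

Condition on $O'$ and put $b=E\{s|O'\}$. Since $E\{s'|s,O'\}$ is affine in $s$, the mean $E\{s'|O,O'\}$ is the same affine function of $E\{s|O,O'\}$. So it is enough to compare the variances of the latter. Given $t$, this variance is zero if $|b|=1$, and otherwise it is
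$$\frac{t^2(1-b^2)^2}{1-t^2b^2}\le t^2(1-b^2).$$
The mean of the right side is the variance for the erasure observation. ∎

Define $z_0=u_0=1$ and
$$z_{i+1}=1-e^{-DH(z_i)},\qquad u_{i+1}=1-e^{-Du_i^{k-1}}.$$
By (4), $z_i\to0$. Since $H(x)\ge x^{k-1}$, we have $u_i\le z_i$. Then $u_{i+1}\le Du_i^3$ gives $u_T\le e^{-2^T}$ for all large $T$. Neither sequence depends on $\omega$.

**Theorem 1:** Fix $\ell$, $T$ and $\delta>0$. There is a $\gamma>0$ such that, for large $r$ and all $g\le\alpha r$, each of the following events has probability at most $e^{-\gamma r}$ under $P_g$:

a) $\beta_\ell>z_\ell+\delta$;

b) $|U_T|>(u_T+\delta)r$;

c) more than $\omega\alpha r$ clauses of $G$ are false under $\sigma$.

**Proof:** Each clause is false with probability $\omega2^{-k}$, so c) follows from Chernoff's bound.

Under $P_g$, the neighborhood of fixed radius of a given variable is within $o(1)$ in total variation, uniformly in $g$, of the following tree. The root has a uniform value. Each variable has a Poisson number of child clauses with mean $kg/r$. In a child clause the literal of the parent gets a uniform sign, which determines its value $s_1$. The other $k-1$ literals belong to new variables. They have uniform signs, and their values are drawn from $\pi$ given $s_1$.

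In this tree, $m_\ell$ at the root is the conditional mean of its value given the signed tree and the values at depth $\ell$. This observation is symmetric, as one sees by reversing the signs of the root's literals. Call its strength $x_\ell$.

One child clause, with its subtrees to total depth $\ell+1$, is also a symmetric observation of the root. Apply Lemma 2 to its $k-1$ subtrees in turn and then apply Lemma 1. This shows that its strength is at most $\lambda H(x_\ell)$. Now apply Lemma 2 to the child clauses in turn and average over their Poisson number. We get $x_{\ell+1}\le1-e^{-DH(x_\ell)}$, so $x_\ell\le z_\ell$.

A variable supports a given child clause with probability $(1-\omega)q^{k-1}/2+\omega2^{-k}\le\lambda$. The other variables of such a clause do not support it, so their membership in $U_i$ depends only on their own subtrees. By induction the root lies in $U_T$ with probability at most $u_T$.

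Both $r\beta_\ell$ and $|U_T|$ have the form $\sum_vf(v)$, where $f(v)\in[0,1]$ depends on a neighborhood of $v$ of fixed radius. Raise $f(v)$ to 1 whenever that neighborhood contains a variable with more than $\Delta$ occurrences. For a large constant $\Delta$, the mean of the new sum is at most $r$ times the tree value plus $\delta r/2$. This mean is unaffected by conditioning on $\sigma$, since literals may be renamed. Given $\sigma$ the clauses are independent, and changing one of them changes the new sum by a bounded amount. The bounded differences inequality gives a) and b). ∎

We now turn to the flows of entropy. Write $KL(\nu\|\mu)$ for relative entropy. We use its chain rule, the fact that it cannot increase under a map, and the inequality
$$E_\nu\{f\}\le KL(\nu\|\mu)+\ln E_\mu\{e^f\}.\tag{5}$$
Taking for $f$ a multiple of an indicator gives
$$\mu(\mathcal A)\le e^{-\gamma r}\quad\Longrightarrow\quad\nu(\mathcal A)\le\frac{KL(\nu\|\mu)+1}{\gamma r}.\tag{6}$$

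Call a variable *regular* if the clauses containing a variable within distance $R$ of it form a tree. Call a collection of clauses *tame* if no variable occurs more than $\ln r$ times and at most $\sqrt r$ variables are irregular.

The expected number of cycles of $I$ through $j$ clauses is at most $(\alpha k^2)^j$. An irregular variable is within distance $O(R)$ of a cycle through $O(R)$ clauses. By Markov's inequality and the bound on ball sizes in Section 3, $I$ is tame with probability $1-o(1)$. In that case every subcollection of $I$ is tame too.

Fix the choices between removal and insertion made in some initial sequence of iterations. Then $g=|G|$ is determined. Let $\nu$ be the law of the resulting state $S$, and put $K=KL(\nu\|P_g)$. The next unread clause is independent of $S$. For a fixed $\ell_0\ge1$ put
$$\beta_*=\min(\beta_{\ell_0},\beta_R).$$
All terms $o(1)$ below are uniform in the iteration, in the choices made and in $\ell\le R$.

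**Lemma 3:** There is a constant $A_1$, independent of $\ell_0$, such that an insertion increases $K$ by at most $A_1E\{\beta_*^2\}+o(1)$.

**Proof:** Let $c=(l_1,\dots,l_k)$ be the new clause, and let $G$ denote the collection before $c$ is added. If the redraw takes place, let $N_\ell$ be the set of variables at distance less than $\ell$ in $G$ from a variable of $c$. Otherwise let $N_\ell$ be empty. These sets depend only on $G$ and the variables of $c$. Let $Z_\ell$ be the mean of $\psi(c,\cdot)$ under $\mu_G$, given agreement with $\sigma$ outside $N_\ell$. Let $O$ consist of $G$, $c$ and the values outside $N_R$.

Consider two laws for $(\sigma,G,c)$. In both, $(\sigma,G)$ has law $P_g$. Under $P^0$ the clause $c$ is uniform, and under $P^1$ it has law $\pi_\sigma$. Before the redraw, the actual triple has relative entropy $K$ with respect to $P^0$. After it, the values on $N_R$ have the same law given $O$ as they do under $P^1$. Under $P^1$ the state $(\sigma,G+c)$ has law $P_{g+1}$.

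The density of $O$ under $P^1$ with respect to $P^0$ is $Z_R$. So the new relative entropy $K'$ satisfies
$$K'\le K-E\{\Gamma\}-E\{\ln Z_R\},$$
where $\Gamma$ is the relative entropy, with respect to $P^0$, of the old values on $N_R$ given $O$.

For $\ell\le R$, the mean of $Z_\ell$ given $O$ under $P^0$ is $Z_R$. By (5), $E\{\ln Z_\ell|O\}\le\Gamma+\ln Z_R$. Therefore
$$K'\le K-E\{\ln Z_{\ell^*}\}\tag{7}$$
for any $\ell^*\in\{\ell_0,R\}$ that is a function of $O$.

Choose $\ell^*$ to minimize the bias of the state obtained from $S$ by setting all of $N_R$ to *true*. This choice does not depend on the signs in $c$. If $G$ is tame, the modification alters $m_\ell$ at only $r^{o(1)}$ variables. Hence $\beta_{\ell^*}(S)\le\beta_*(S)+o(1)$.

With probability $1-o(1)$, $G$ is tame and the variables of $c$ are regular and at mutual distance more than $2R+2$. The complementary event contributes $o(1)$ to (7), because $\omega\le Z_\ell\le2^k$. On the good event the redraw takes place, and the variables of $c$ are conditionally independent under $\mu_G$. Thus
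$$Z_\ell=\psi(m_\ell(l_1),\dots,m_\ell(l_k)).$$
Use $-\ln Z\le1-Z+(Z-1)^2/(2\omega^2)$ and average over the signs in $c$. By (3), the average of $-\ln Z_{\ell^*}$ is at most a constant times
$$\sum_{i<j}m_{\ell^*}(l_i)^2\,m_{\ell^*}(l_j)^2 .$$
Bound this by the sum of the same expression over all $\ell\in\{\ell_0,R\}$ with $\beta_\ell(S)\le\beta_*(S)+o(1)$. Given $S$, the variables of $c$ are independent and uniform. So the mean is $O(\beta_*^2)+o(1)$. ∎

To measure the outflow we use a family of tests. For $y\in[-1,1]^{k-1}$ let
$$w(y)=\tfrac12\ln\frac{\psi(1,y)}{\psi(-1,y)}.$$
Take a state $S$, a clause $c=(l_1,\dots,l_k)$ and $1\le\ell<R$. With all conditional means computed in $S$, put $w_i=w\big((m_\ell(l_j))_{j\ne i}\big)$ and
$$a_\ell(c,S)=\sum_i\big(w_i^2+w_i\,m_{\ell+1}(l_i)\big),\qquad b_\ell(c,S)=\sum_i\sigma(l_i)\,w_i .$$
These functions are bounded by a constant. Let $\epsilon>0$ be a constant, fixed in Lemma 5, with $\epsilon|a_\ell|\le1$ and $\epsilon|b_\ell|\le1$. The *tests* are $0$, $\pm\epsilon a_\ell$ and $\pm\epsilon b_\ell$.

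Write $\langle f\rangle_S$ for the mean of $f(c,S)$ when $c$ has law $\pi_\sigma$, and $S-c$ for the state with $c$ deleted from $G$. Define
$$\Lambda_f(S)=\frac1r\sum_{c\in G}\Big(f(c,S-c)-\ln\langle e^f\rangle_{S-c}\Big),\qquad\Lambda(S)=\max_{\text{tests }f}\Lambda_f(S)\ge0 .$$

Deleting one clause from a tame state alters the means $m_\ell$, $\ell\le R$, at only $r^{o(1)}$ variables. It therefore changes each of $\langle f\rangle$, $\langle f^2\rangle$, $\langle e^f\rangle$ and $\Lambda_f$ by at most $r^{-1+o(1)}$.

**Lemma 4:** A removal decreases $K$ by an amount $\kappa\ge0$ with $E\{\Lambda\}\le\alpha\kappa+o(1)$.

**Proof:** If $g=0$ then $\kappa=\Lambda=0$. Otherwise let $c$ be the deleted clause and $S'=S-c$. The pair $(S',c)$ determines $S$, so its relative entropy with respect to the same pair under $P_g$ is $K$. Under $P_g$, the state $S'$ has law $P_{g-1}$, and $c$ has law $\pi_\sigma$ given $S'$. By the chain rule,
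$$\kappa=E\{KL(\text{law of $c$ given $S'$}\,\|\,\pi_\sigma)\}.$$

Let $p_f(S)$ be the probability distribution on tests proportional to $\exp(\sqrt r\,\Lambda_f(S))$. Applying (5) given $S'$ and averaging over the tests,
$$\kappa\ge E\Big\{\sum_fp_f(S')\big(f(c,S')-\ln\langle e^f\rangle_{S'}\big)\Big\}.$$
For tame $S$ we have $p_f(S')=(1+o(1))p_f(S)$. Make this replacement, average over $c\in G$, and multiply by $g/r\le\alpha$. The result is
$$\alpha\kappa\ge E\Big\{\sum_fp_f(S)\Lambda_f(S)\Big\}-o(1).$$
There are at most $4R$ tests, so the sum is at least $\Lambda(S)-\ln(4R)/\sqrt r$. ∎

The next lemma is deterministic. It says that a state which passes the tests cannot sustain a small bias over a long distance.

**Lemma 5:** The constant $\epsilon$ can be chosen so that the following holds for some constants $\delta_0,A_2>0$ independent of $\ell_0$. Every tame state with $g\le\alpha r$ and $\beta_{\ell_0}\le\delta_0$ has $\beta_*\le A_2\Lambda+o(1)$.

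**Proof:** For $\ell\ge1$ put $\phi_\ell=\operatorname{artanh}m_\ell$ and
$$Q_\ell=\frac1r\sum_v\phi_\ell(v)m_\ell(v),\qquad B_\ell=\frac1r\sum_v\sigma(v)\phi_\ell(v).$$
Then $\beta_\ell\le Q_\ell$. Also $|\phi_\ell(v)|$ is at most a constant times the number of occurrences of $v$, so $Q_\ell$ and $B_\ell$ are bounded.

If $v$ is regular, the subtrees hanging from it contribute separate factors to its odds. So $\phi_{\ell+1}(v)$ is a sum of terms $\pm w_i$, one for each clause $c$ containing $v$. Here $l_i$ is the literal of $v$ in $c$, the sign is that of $l_i$, and $w_i$ is computed in $S-c$. Deleting $c$ deletes exactly that term. Since $w\tanh(\phi+w)\le w\tanh\phi+w^2$, and irregular variables contribute $o(1)$,
$$Q_{\ell+1}\le\frac1r\sum_{c\in G}a_\ell(c,S-c)+o(1),\qquad B_{\ell+1}=\frac1r\sum_{c\in G}b_\ell(c,S-c)+o(1).\tag{8}$$

Let $f$ be $a_\ell$ or $b_\ell$. We have $\Lambda_{\pm\epsilon f}\le\Lambda$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence
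$$\Big|\frac1r\sum_{c\in G}f(c,S-c)-\frac gr\langle f\rangle\Big|\le\alpha\epsilon\langle f^2\rangle+\frac\Lambda\epsilon+o(1).\tag{9}$$

We next compute the means in (9). The constants in (10) to (13) do not depend on $\epsilon$. For a uniform variable $v$, let
$$y=\sigma(v)m_\ell(v),\qquad y'=\sigma(v)m_{\ell+1}(v).$$
Under $\pi_\sigma$ we have $m_\ell(l_i)=s_iy_i$ and $m_{\ell+1}(l_i)=s_iy_i'$. The pairs $(y_i,y_i')$ are independent copies of $(y,y')$, and $s$ is independent of them with law $\pi$.

Put $\tau(y)=\operatorname{artanh}(\lambda'y)$. By (3), the smooth function $w$ equals $-\tau$ on each coordinate axis. A smooth function that vanishes on the axes is bounded by a constant times the sum of the absolute products of pairs of coordinates. Therefore
$$w_i=-\sum_{j\ne i}s_j\tau(y_j)+O\Big(\sum_{j<j';\ j,j'\ne i}|y_jy_{j'}|\Big).\tag{10}$$
In particular $|f|=O(\sum_j|y_j|)$, so
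$$\langle|f|\rangle=O(\beta_\ell^{1/2}),\qquad\langle f^2\rangle=O(\beta_\ell).\tag{11}$$

The inequality $|\phi-\tanh\phi|\le\phi\tanh\phi$ gives $E\{y\}=B_\ell+O(Q_\ell)$, and likewise for $y'$. So $E\{\tau(y)\}=\lambda'B_\ell+O(Q_\ell)$. Because $\lambda<0.1$,
$$\tau(y)^2\le\frac{\lambda^2y^2}{(1-\lambda^2y^2)^2}\le\lambda^2y^2\Big(1+\frac{y^2}3\Big)\le\lambda^2y\operatorname{artanh}y,$$
and so $E\{\tau(y)^2\}\le\lambda^2Q_\ell$.

Now expand (10), using $E\{s_is_j\}=-\lambda'$, $E\{y^2\}\le Q_\ell$ and $E|y|\le Q_\ell^{1/2}$. This gives
$$\langle b_\ell\rangle=k(k-1)\lambda'^2B_\ell+O(Q_\ell),\tag{12}$$
$$\langle a_\ell\rangle\le k(k-1)\lambda^2Q_\ell+O\Big(E\{\tau(y)\}^2+|E\{\tau(y)\}E\{y'\}|+Q_\ell^{3/2}+Q_\ell Q_{\ell+1}^{1/2}\Big).\tag{13}$$

Let $\Phi_\ell=Q_\ell+\epsilon|B_\ell|$. Combining (8), (9) and (11) to (13), we obtain
$$\Phi_{\ell+1}\le(\theta+A\epsilon)\Phi_\ell+A'\Phi_\ell(\Phi_\ell+\Phi_{\ell+1})^{1/2}+A'\Lambda+o(1),\tag{14}$$
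where $A$ does not depend on $\epsilon$ but $A'$ may. By (4) we can fix $\epsilon$ with $\theta+A\epsilon<1$. From (8), (9) and (11) alone we also have
$$\Phi_{\ell+1}=O(\beta_\ell^{1/2}+\Lambda)+o(1).\tag{15}$$

Since $\beta_\ell\le\Phi_\ell$, (15) shows that $\Phi_{\ell+1}$ is small when $\Phi_\ell$ and $\Lambda$ are. By (14) there are then constants $\delta_1>0$ and $\theta_1<1$ such that, for large $r$,
$$\Phi_\ell,\Lambda\le\delta_1\quad\Longrightarrow\quad\Phi_{\ell+1}\le\theta_1\Phi_\ell+A'\Lambda+o(1).$$
Choose $\delta_0\le\delta_1$ with $A'\delta_0\le(1-\theta_1)\delta_1/2$. By (15) we may also require that $\beta_{\ell_0},\Lambda\le\delta_0$ imply $\Phi_{\ell_0+1}\le\delta_1$.

If $\Lambda>\delta_0$, then $\beta_*\le\beta_{\ell_0}\le\Lambda$. Otherwise, by induction, $\Phi_\ell\le\delta_1$ for $\ell_0<\ell\le R$, and
$$\beta_*\le\Phi_R\le\theta_1^{R-\ell_0-1}\delta_1+\frac{A'\Lambda}{1-\theta_1}+o(1).$$
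The first term is $o(1)$ because $R\to\infty$. ∎

**Theorem 2:** Let $k\ge4$, $n\le\alpha r$ with $\alpha<\rho_k$, and $0<\omega<1$ be fixed as above. Then each of the events a), b), c) of Theorem 1 has probability $o(1)$ for the state returned by *RESAMPLE*.

**Proof:** Choose $0<\delta\le\delta_0$ with $A_1A_2\alpha\delta\le\omega$, and then $\ell_0$ with $z_{\ell_0}<\delta$. By Theorem 1 and (6), $pr(\beta_{\ell_0}>\delta)\le(K+1)/(\gamma r)$ for some $\gamma>0$. Outside this event $\beta_*^2\le\delta\beta_*$. Lemmas 4 and 5 therefore give
$$A_1E\{\beta_*^2\}\le A_1A_2\,\delta\,E\{\Lambda\}+\frac{A_1K}{\gamma r}+o(1)\le\omega\kappa+\frac{A_1K}{\gamma r}+o(1).$$

The next iteration is a removal with probability $\omega$, and it then lowers $K$ by $\kappa$. Otherwise Lemma 3 applies. On averaging, the term $\omega\kappa$ is cancelled.

Let $K_j$ be the value of $K$ after $j$ iterations, averaged over the choices between removal and insertion. We have shown that
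$$K_0=0,\qquad K_{j+1}\le\Big(1+\frac{A_1}{\gamma r}\Big)K_j+o(1).$$
Since $n\le\alpha r$, it follows that $K_n=o(r)$. Now apply (6) to the events of Theorem 1. ∎

Next consider *REPAIR*. It relies on the fact that small sets of clauses are nearly forests. Put $C=(1+\alpha)ke^{k+1}$, and let $\eta>0$ satisfy
$$3kL\eta\,C^{2L}\le\tfrac12.\tag{16}$$

**Lemma 6:** Let $t=\lceil2\eta r\rceil$. With probability $1-o(1)$ the instance $I$ has the following properties.

a) For $t\le g\le Lt$, any $g$ clauses contain more than $(k-1)g-t/2$ variables.

b) For $1\le g\le3kL\eta r$, any $g$ clauses contain more than $g$ variables.

**Proof:** Let $1\le j\le kg\le r$. The probability that some $g$ clauses lie inside some set of $j$ variables is at most
$$\binom ng\binom rj\Big(\frac jr\Big)^{kg}\le\Big(\frac{e\alpha r}g\Big)^ge^j\Big(\frac jr\Big)^{kg-j}\le C^g\Big(\frac{kg}r\Big)^{(k-1)g-j}.$$
For a), take $j=\lfloor(k-1)g-t/2\rfloor$. The bound is at most $(3kL\eta C^{2L})^{t/2}\le2^{-t/2}$.

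For b), take $j=g$. By (16), $kg/r\le1/(2C)$, so the bound is at most $(kg/2r)^g$. In both cases the sum over $g$ is $o(1)$. ∎

**Lemma 7:** Suppose no clause of $I$ repeats a variable and $I$ has properties a) and b) of Lemma 6. If the initial set $X$ has at most $\eta r$ variables, then *REPAIR* outputs a solution.

**Proof:** Suppose the While loop makes $t$ passes. The short sets used are disjoint, so together they have $g$ clauses with $t\le g\le Lt$. At that point these clauses are inside $X$, and
$$|X|\le\eta r+(k-1)g-t\le(k-1)g-t/2.$$
This contradicts a). So there are fewer than $t$ passes, and the final $X$ has at most $3kL\eta r$ variables. By b) and Hall's theorem, the matching exists.

It remains to show that, after $Y$ is reversed, each clause not inside $X$ has a true literal outside $X$. Every such clause is in $G$ and was true under $\sigma$. It has at least $k-1$ variables outside $X$, since it is not short by itself. In particular, substitutes exist.

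A *chain* is a sequence $v_0,c_1,v_1,\dots,c_j,v_j$ with $v_0\in X$, in which each $c_i$ is not inside $X$, is supported by $v_{i-1}$ and has substitute $v_i$. Then $Y$ is the set of last variables of chains with $j\ge1$.

We claim that the levels of $v_1,v_2,\dots$ strictly decrease. They are at most $T$, because $U_T\subseteq X$. Suppose the claim holds up to $v_{j-1}$, where $j\ge2$. Then $j\le T+1$ and the clauses $c_1,\dots,c_j$ are distinct. Each brings at most $k-1$ new variables outside $X$. If $c_j$ met $X$ it would bring at most $k-2$, and these clauses would form a short set. So $c_j$ avoids $X$, and its substitute has smaller level than $v_{j-1}$. This proves the claim, and shows that a chain has at most $T$ clauses.

Now suppose a clause $c$, not inside $X$, has no true literal outside $X$ after the reversal. Then, under the original $\sigma$, none of its false literals belongs to $Y$ and all its true literals belong to $X\cup Y$. There are two cases.

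If $c$ had exactly one true literal, its substitute is in $Y$. The literal of the substitute was false, which is a contradiction.

If $c$ had two true literals, take chains ending at their two variables, and let $W$ be the set of clauses on these chains. The set $W$ has at most $2T$ clauses and at most $(k-1)|W|$ variables outside $X$. The clause $c$ is not in $W$, since it is not supported, and it brings at most $k-2$ further variables outside $X$. So $W\cup\{c\}$ is short, which is again a contradiction. ∎

We now evaluate $\rho_k$.

**Lemma 8:**

a) Any local minimum of $-\ln(1-x)/H(x)$ on $(0,1)$ is its global minimum.

b) For $k\ge14$, $\rho_k>\frac{2^k}k(\ln k+\ln\ln k+\frac12)$.

**Proof:** For $d>0$ let $F(x)=-\ln(1-x)-dH(x)$. Put $e_0=0$ and $e_j=j(h_{j-1}-h_j)$. Then
$$(1-x)F'(x)=\sum_j(1-de_j)\binom{k-1}j(1-x)^jx^{k-1-j}.$$
For $j\ge1$,
$$\frac{e_{j+1}}{e_j}=\frac{j+1}j\cdot q\cdot\frac{1+\dots+q^{j-1}}{1+\dots+q^{j+1}}<1.$$
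So the sequence $1-de_j$ changes sign at most twice. By Descartes' rule in the variable $(1-x)/x$, the derivative $F'$ has at most two zeros in $(0,1)$. It is positive near 1.

a) Since $F(0)=0$, Rolle's theorem shows that $F$ has at most two zeros in $(0,1)$. So the ratio takes no value three times. As it tends to infinity when $x\to1$, it has no local maximum, and a) follows.

b) Take $d=\ln k+\ln\ln k+0.51>4.11$ and $x_0=1-1/k$. Because $q>1/2$, we have $h_j\le1/(2^{j+1}-1)$, and in particular $e_1\ge2/3$. Therefore
$$(1-x_0)F'(x_0)\le1-\tfrac23\,d\,(1-1/k)^{k-1}<1-\frac{2d}{3e}<0.$$
So $F'$ has at most one zero in $(0,x_0)$, and $F\ge\min(F(0),F(x_0))$ on $[0,x_0]$. To show $F\ge0$ it is thus enough to treat $x\ge x_0$.

Put $u=(k-1)(1-x)\le1$. Since $h_j\le\frac23\,2^{-j}$ for $j\ge1$,
$$H(x)\le\tfrac13e^{-u}+\tfrac23e^{-u/2}\le\frac1{1+2u/3}.$$
The second inequality holds because the product of the middle expression and $1+2u/3$ equals 1 at $u=0$ and has derivative
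$$\tfrac19\big((1-2u)e^{-u/2}-(1+2u)e^{-u}\big)\le0.$$

Let $t=2u/(3+2u)\le2/5$. Then $H(x)\le1-t$ and $\ln(1-t)\ge-1.28t$. Hence
$$F(x)\ge\ln\frac{2(k-1)}3-d+(d-1.28)t-\ln t\ge\ln\frac{2(k-1)}3-d+1+\ln(d-1.28).$$
As $d-1.28\ge\ln k$, the right side is at least $\ln\frac{2(k-1)}{3k}+0.49$. This is positive for $k\ge14$.

Thus $\rho_k\ge d/(k\lambda)=\frac{2^k}k\,d\,(1+\lambda)^{-k}$. For $k\ge14$ we have $q<0.51$, so $d(1-(1+\lambda)^{-k})\le dk\lambda<0.01$. This gives b). ∎

By Lemma 8a), $\rho_k$ can be found by a search in one variable. For $k=4$, for example,
$$\lambda=0.087378,\qquad H(x)=0.262134x+0.362526x^2+0.375340x^3.$$
The ratio in (2) takes the values 2.4568, 2.4562 and 2.4565 at $x=0.67$, $0.68$ and $0.69$.

The table gives the approximate minimizing point and the value of $\rho_k$, rounded down. The last column is the bound for $GUC$. It is taken from the table of [4] for even $k$ and computed from (1) for odd $k$.

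| $k$ | $1-x$ | $\rho_k$ | $GUC$ |
|---|---|---|---|
| 4 | 0.32 | 7.02 | 5.6 |
| 5 | 0.20 | 15.3 | 9.77 |
| 6 | 0.14 | 30.8 | 17.8 |
| 7 | 0.105 | 59.9 | 30.8 |
| 8 | 0.083 | 114 | 57.4 |
| 9 | 0.068 | 216 | 101 |
| 10 | 0.057 | 410 | 191 |
| 11 | 0.049 | 775 | 340 |
| 12 | 0.043 | 1460 | 647 |
| 13 | 0.038 | 2790 | 1177 |
| 14 | 0.034 | 5310 | 2255 |
| 16 | 0.028 | 19300 | 7980 |
| 18 | 0.024 | 71200 | 28500 |
| 20 | 0.020 | 264000 | 103000 |
| 30 | 0.012 | $1.99\times10^8$ | $7.14\times10^7$ |
| 40 | 0.008 | $1.63\times10^{11}$ | $5.57\times10^{10}$ |

The main results follow.

**Theorem 3:** Fix $k\ge4$ and $0<\alpha<\rho_k$. There are constants $\omega$ and $T$, depending only on $k$ and $\alpha$, with the following property. If $I$ is generated according to $M(n,r,k)$ with $n\le\alpha r$, then *RESAMPLE* followed by *REPAIR* outputs a solution to $I$ with probability approaching 1 as $r\to\infty$. It uses $O(r^{3/2})$ operations.

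**Proof:** Choose $T$ so large that $u_T\le e^{-2^T}$ and that $\eta=3e^{-2^T}$ satisfies (16). This is possible because $L=2T+1$ grows only linearly in $T$. Then choose $0<\omega<1$ with $4k\alpha\omega\le e^{-2^T}$.

Each removal step leaves one clause of $I$ unread and deletes at most one other. So with probability $1-o(1)$ at most $3\omega\alpha r$ clauses of $I$ are missing from the final $G$. By Theorem 2, with probability $1-o(1)$ at most $\omega\alpha r$ clauses of $G$ are false and $|U_T|\le2e^{-2^T}r$. On these events the initial set $X$ has at most
$$(2e^{-2^T}+4k\alpha\omega)r\le\eta r$$
variables.

By Section 2, this bound and the properties in Lemma 6 also hold with probability $1-o(1)$ under $M(n,r,k)$. Lemma 7 then shows that a solution is output. The number of operations was bounded in Section 3. ∎

**Corollary 1:** The conclusion of Theorem 3 holds with $\alpha=\frac{2^k}k(\ln k+\ln\ln k)$ for every fixed $k\ge4$, and with $\alpha=\frac{2^k}k(\ln k+\ln\ln k+\frac12)$ for every fixed $k\ge6$. Moreover, $\rho_k$ exceeds the right side of (1) for $4\le k\le40$.

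**Proof:** For the first statement use Lemma 8b) when $k\ge14$ and the table when $k\le13$. The closest cases are $k=4$, where $\alpha<6.86$, and $k=6$, where $\alpha<30.7$.

The right side of (1) is less than $2.1\cdot2^k/k$, while $\rho_k>2.8\cdot2^k/k$ for $k\ge6$. The cases $k=4$ and $k=5$ are in the table. ∎

## 5. Conclusions

For each fixed $k\ge4$ we have obtained an explicit ratio $\rho_k$ below which random instances of k-SAT are solved in polynomial time with probability approaching 1. This ratio exceeds both bounds proved for $GUC$ in [4], at every $k$ to which they apply. It also shows that the order $2^k\ln k/k$, with its $\ln\ln k$ correction, is attained from $k=4$ on. The constant $\omega$ in our proof is extremely small, and we make no claim about instances of practical size.

There is still a gap to the predicted clustering thresholds, which are 9.38, 19.16 and 36.53 for $k=4,5,6$ [14]. Two steps of the argument are candidates for improvement. The first is the replacement of observations by erasures in Theorem 1. A sharper computation on the tree could be substituted there, since Lemmas 3 to 5 use $\alpha<\rho_k$ only through $\theta<1$. The second is the use of balanced weights, which ignore the difference between the numbers of positive and negative occurrences of a variable. For $k=3$ the condition $\theta<1$ already keeps $\alpha$ below 3, so improving on [13] by this method would require unbalanced weights. For large $k$, the results of [3] indicate that low degree polynomial algorithms cannot gain more than a constant factor.
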